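# Transience Times of Call Centers under Square-Root Staffing: a Priority-Free Stochastic Petri Net Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous Petri net models predict that a call center absorbs a bulk of $M$ calls in a time of order $M/(\lambda'-\lambda)$, where $\lambda$ is the arrival rate and $\lambda'$ the fluid capacity. We determine what replaces this prediction when tokens are discrete, durations and routings are random, and $\lambda'-\lambda=O(\sqrt\lambda)$. We consider priority-free nets with Poisson input, a stoichiometric invariant, nonnegative nominal loads and no instantaneous circuit. Positive holding times must have bounded, rapidly decreasing densities. Routings must satisfy a rank condition, which we show to be necessary for stability. We prove that, as $\lambda\to\infty$, the true spare capacity is $\Gamma\sqrt\lambda+o(\sqrt\lambda)$, where $\Gamma$ is the mean cost of a semi-Markov decision process in a Gaussian environment. If $\Gamma<0$, the backlog grows linearly. If $\Gamma>0$, the rescaled marking has a limit law, uniformly over large times, and a bulk with $\sqrt\lambda\ll M=O(\lambda)$ is absorbed in a time equivalent to $M/(\Gamma\sqrt\lambda)$. We give an explicit criterion under which the true margin is strictly smaller than the fluid one.

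## 1 Introduction

*Context.* Allamigeon, Boyet and Gaubert [ABG22] bounded the time that an emergency call center needs to recover from a bulk of $M$ calls. Their model is a hierarchical Petri net with infinitesimal tokens and constant holding times. Their bound is governed by the ratio $M/(\lambda'-\lambda)$, and they left stochastic models to further work.

Large centers are commonly staffed by the square-root rule [HW81], so that the margin $\lambda'-\lambda$ has the same order $\sqrt\lambda$ as the random fluctuations. When agents of different types must synchronize, a momentary shortage in one pool leaves another pool unused, and these losses need not average out. It is then unclear whether a positive fluid margin ensures recovery at all.

*Contribution.* We answer this question for priority-free nets satisfying Assumptions 1–4 below. They require a stoichiometric invariant, regular holding times, a rank condition on the routings, and square-root staffing of the bottleneck places. The other places may be overstaffed by any larger amount. No hierarchy is assumed, so forks, joins, feedback and nested possession of resources are allowed.

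Our main result, Theorem 10, is an asymptotic statement as $\lambda\to\infty$. It shows that a single number $\Gamma$ gives the stability threshold and the transience time of bulks with $\sqrt\lambda\ll M=O(\lambda)$. It also identifies the law of the marking after recovery. Theorem 9 compares $\Gamma$ with the fluid margin. For the call center of [ABG22] with random durations, there is a range of staffings in which the continuous net recovers while the stochastic net is unstable. Proposition 1 shows that without the rank condition no staffing makes the net stable.

The proof starts from an exact identity: the deviation of the stochastic net is the value of a stochastic shortest path (SSP) problem with random costs (Proposition 2). These costs depend on the trajectory, and they must be controlled over unbounded horizons. We do so with a regularity estimate that does not depend on the size of the backlog (Proposition 5). It allows us to replace the costs by a stationary Gaussian process (Theorem 6).

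*Related work.* The correspondence between continuous nets and semi-Markov decision processes (SMDPs) is developed in [ABG21], and the reduction to an SSP problem comes from [ABG22]. For stochastic free-choice nets, stability criteria and the existence of throughputs are studied in [BFG96, GHM03], and linear programming bounds in [CCS91]. These works do not give the second-order term of the capacity for large markings.

Bœuf and Robert [BR19] analyze a two-level center with exponential durations, at the fluid scale and away from the critical staffing. Van Leeuwaarden et al. [LMSY16] compute the stability region of a Markovian model with two nested resources and a holding room, and give bounds and a heuristic approximation for it under square-root staffing.

For a single many-server queue, our Gaussian equation reduces to a form of Reed's equation [Ree09]. Tightness and convergence of the steady state of that queue are due to Gamarnik and Goldberg [GG13] and to Aghajani and Ramanan [AR20], who allow more general arrivals and tails than we do. To our knowledge, neither the threshold nor the transience time was known for general nets with synchronization.

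We borrow end components from [dA97], the notion of burstiness from network calculus [LT01], and the idea of deriving state space collapse from fluid convergence from [Bra98]. Lemma 11 adapts a classical argument of renewal theory [Fel71, XI.2]. All proofs are in the appendices.

## 2 Stochastic Petri net model of a call center

### 2.1 Nets with random marks

A net has a finite set $S$ of transitions, including an input transition $0$. Each $i\ne0$ has a nonempty finite set $A_i$ of upstream places. These sets are disjoint, with union $A$. When $a$ and $i$ appear in the same formula, it is understood that $a\in A_i$. We write $|\cdot|$ for the sup-norm of a vector and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Place $a$ initially holds $m^a$ available tokens. A transition $i\neq0$ fires as soon as each of its upstream places has an available token, and it consumes one token from each. Transition $0$ fires at the points of a Poisson process $\Pi$ of rate $\lambda$ on $\mathbb R_+$, and $M$ more times at a deterministic instant $\underline t$.

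Each firing of a transition $j$ draws an independent *mark* $\omega$, whose law depends only on $j$; we write $\mathbb E_j$ for the expectation. A mark is a list, of bounded length, of pairs (place, holding time). Each pair puts one token in that place, and the token becomes available after that holding time. The entries of a mark may be dependent, so marks also encode preselection routings. The net and the laws of the marks are fixed throughout.

Let $X^a(\omega)$ be the number of tokens sent to $a$, and $X^a(\omega,s)$ the number of those with holding time greater than $s$. Let $F^a_j$ be the mean counting measure of the holding times of the tokens sent to $a$ by one firing of $j$.

**Assumption 1.** (1) There is a positive vector $e$ with $e_0=1$ and $e_i=\sum_je_jF^a_j(\mathbb R_+)$ for all $a\in A_i$. (2) Every transition can be reached from $0$ by a path of the net.

**Assumption 2.** Each $F^a_j$ is the sum of an atom at $0$ and of a density bounded by $C_q(1+s)^{-q}$ for every $q$; either part may vanish. The graph with an arc $j\to i$ whenever $F^a_j(\{0\})>0$ for some $a\in A_i$ has no circuit.

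Phase-type and lognormal durations are allowed. We set
$$K^a_j=\frac{e_j}{e_i}F^a_j,\qquad p^a_j=K^a_j(\mathbb R_+),\qquad \bar K^a_j(s)=K^a_j((s,\infty))\,1_{s\ge0},\qquad \bar K^a=\sum_j\bar K^a_j .$$
These data define an SMDP whose states are the transitions and whose actions are the places. Action $a$ has transition probabilities $p^a$ and mean sojourn time $t^a=\int\bar K^a$. Put $\tau=(t^a)_{a\in A}$ and, for $x\in\mathbb R^S$,
$$(\partial x)^a=x_i-\sum_jp^a_jx_j .$$
By Assumption 1(2) there is a *proper* policy, that is, one which reaches $0$ almost surely. Hence the kernel of $\partial$ is $\mathbb R\mathbf 1$.

**Assumption 3.** For every $j$ and almost every mark $\omega$ of $j$, there is $h(\omega)\in\mathbb R^S$ such that $h_0(\omega)=0$ and $(X^a(\omega)-\mathbb E_jX^a)/e_i=(\partial h(\omega))^a$ for all $a$.

The vector $h$ is then unique, bounded and centered. Equivalently, the incidence matrix with one column per transition and output pattern has rank $|S|-1$. This is the analogue of the rank condition of free-choice theory [DE95]. The continuous model does not see it, but it cannot be dropped.

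**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that Assumption 3 fails. Then the expected number of tokens is unbounded in time, for every $\lambda>0$ and every initial marking.*

From now on, Assumptions 1–3 are in force.

**Example.** Take the medical call center of [ABG22] with independent durations $\tau_1,\tau_2,\tau_3$, having means $t_1,t_2,t_3$ and densities as in Assumption 2. Transition $1$ matches a call (place $a_1^-$) with an assistant (place $a_1^+$). After $\tau_1$, a token is available in $a_3^-$ with probability $\pi\in(0,1)$, and in $a_1^+$ otherwise. Transition $3$ matches a token of $a_3^-$ with a physician (place $a_3^+$). It returns the assistant after $\tau_2$ and the physician after $\tau_2+\tau_3$. Assumptions 1–3 hold with $e_1=1$, $e_3=\pi$, and $h$ supported by state $3$.

### 2.2 Square-root staffing

An *end component* is a nonempty set of states of $S\setminus\{0\}$, each with a nonempty subset of its actions, that is closed and strongly connected under these actions. The maximal ones are disjoint, and we call them *components*.

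**Assumption 4.** The rate $\lambda$ tends to infinity along a sequence, and
$$m^a/e_i=\lambda(\tau-\partial\ell)^a+\sqrt\lambda\,b^a_\lambda,\qquad b_\lambda\to b\in(\mathbb R\cup\{+\infty\})^A .$$
Here $\ell$ is a fixed vector with $\ell_0=0$, and the *nominal load* $\tau-\partial\ell$ is nonnegative. The *reduced net*, obtained by deleting the places with $b^a=+\infty$, satisfies Assumption 1(2) and has an end component.

For a center that is initially empty, $\ell_i$ is the mean time needed to reach task $i$ without waiting. The first term is then the offered load of the place, and the second is its safety staffing.

Let $Z_j(t)$ be the number of firings of $j$ in $[0,t]$, let $z_j=Z_j/e_j$, and let $H(t)$ be the sum of $h(\omega)$ over all firings in $[0,t]$. The *deviation* is
$$y(t)=Z_0(t)\mathbf 1+H(t)-z(t)-\lambda\ell\quad(t\ge0),\qquad y(t)=0\quad(t<0).\tag{1}$$
Counting tokens shows that place $a$ contains, available or not,
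$$m^a(t)=e_i\big(\lambda t^a+\sqrt\lambda\,b^a_\lambda+(\partial y(t))^a\big)\tag{2}$$
tokens. Since $y_0=0$, the deviation is an affine function of the current marking, and $|y|$ measures the distance to the nominal marking. In the example, staffed as in Section 5, $y_1$ is the number of calls waiting for an assistant.

## 3 From stochastic Petri nets to SMDPs with random costs

### 3.1 An exact dynamic programming equation

Write $(K^a*y)(t)=\sum_j\int y_j(t-s)K^a_j(ds)$. Given a *forcing* $g$ with values in $\mathbb R^A$, consider the equation
$$y_0(t)=0,\qquad y_i(t)=\max_{a\in A_i}\big\{g^a(t)+(K^a*y)(t)\big\}.\tag{DP}$$
Up to sign, this is the SSP equation of [ABG22] with time-dependent costs. For a mark of $j$, define the centered function
$$\phi^a(\omega,s)=\frac{X^a(\omega,s)-\mathbb E_jX^a(\cdot,s)}{e_i}+\sum_l\bar K^a_l(s)h_l(\omega)\qquad(s\ge0),$$
extended by $0$ for $s<0$. Summing over all firings, with times $T_k$ and marks $\omega_k$, put
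$$\eta^a(t)=\sum_k\phi^a(\omega_k,t-T_k)+\int_0^t\bar K^a(t-u)\,\big(d\Pi(u)-\lambda\,du\big).\tag{3}$$

**Proposition 2.** *For $t\ge0$, the deviation satisfies (DP) with*
$$g=\eta-\sqrt\lambda\,b_\lambda+MJ-\lambda\psi,$$
*where $J^a(t)=\bar K^a(t-\underline t)$ and $\psi^a(t)=\int_t^\infty\bar K^a+\sum_j\bar K^a_j(t)\ell_j$.*

### 3.2 Properties of the dynamics

Forcings are measurable and locally bounded. Let $\mathcal V_Tg$ be the locally bounded solution of (DP) on $[T,\infty)$ that vanishes before $T$. For a component $\mathcal C$, define $\mathcal V^{\mathcal C}_Tg$ in the same way, using only the states and actions of $\mathcal C$. The statements of this subsection hold for both operators, with constants depending only on the net. We set
$$w(s)=(1+s)^{-3}1_{s\geq0},\qquad g^\sharp=|g|+w*|g|,\qquad D_T(y)=\int_0^\infty\frac{|y(T-r)|}{(1+r)^4}\,dr .$$

**Lemma 3.** *The operator $\mathcal V_T$ is well defined, monotone, subadditive and positively homogeneous. A supersolution of (DP) that is nonnegative before $T$ and on state $0$ dominates $\mathcal V_Tg$, and symmetrically for subsolutions. If $y$ solves (DP) on $[T,\infty)$ and $D_T(y)<\infty$, then on $[T,\infty)$*
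$$y=\mathcal V_T(g+f),\qquad\text{where}\quad|f(T+s)|\le C\,D_T(y)\,(1+s)^{-2}.\tag{4}$$

In particular, $\mathcal V^{\mathcal C}_Tg\le\mathcal V_Tg$ on $\mathcal C$. For a forcing $f$ on $[T,t]$, extended by zero, and for $\theta\geq0$, define the *burstiness*
$$B_\theta(f)=|f(t)|+\sup_{r\le t}\Big(\int_r^t|f|-\theta(t-r)\Big).$$

**Lemma 4.** *There is $C$ such that $\mathcal V_T(f-C\theta\tau)(t)\le C(B_\theta(f)+\theta)\mathbf 1$. In particular,*
$$|\mathcal V_T(g+f)(t)-\mathcal V_Tg(t)|\le C\Big(|f(t)|+\int_T^t|f|\Big).\tag{5}$$

The next result is the main deterministic tool. However large the value has become, its increments are controlled by the recent forcing.

**Proposition 5.** *Let $g$ vanish on negative times, and let $y=\mathcal V_0g$ or $y=\mathcal V_0^{\mathcal C}g$.*

1. *If $t-1\le t'\le t$, then $|y(t)-y(t')|\le C(g^\sharp(t)+|g(t')|)$.*
2. *If $y=\mathcal V^{\mathcal C}_0g$ and $i\in\mathcal C$, then $|y(t)-y_i(t)\mathbf 1|+D_t(y-y_i(t)\mathbf 1)\le Cg^\sharp(t)$.*

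### 3.3 Gaussian approximation over unbounded horizons

Let $\xi$ be the centered stationary Gaussian process on $\mathbb R$ with covariance
$$\mathbb E\,\xi^a(t)\xi^{a'}(t')=\int_{\mathbb R}\Big(\bar K^a(t-u)\bar K^{a'}(t'-u)+\sum_je_j\,\mathbb E_j\big[\phi^a(\omega,t-u)\phi^{a'}(\omega,t'-u)\big]\Big)du.\tag{6}$$
By Assumption 2, this covariance is integrable and $\mathbb E|\xi(t)-\xi(t')|^2\le C|t-t'|$. We take a continuous version. Its supremum on a unit interval has moments of all orders.

We let the bulk size $M$, the bulk time $\underline t$ and an observation time $t$ depend on $\lambda$. They are *admissible* if
$$M=O(\lambda),\qquad\underline t\ge\lambda,\qquad t-\underline t\to\infty .$$
The second condition is a warm-up period. There is no upper bound on $t$. A sequence of random forcings $f$ is *negligible* if $\mathbb EB_\theta(f)\to0$ for every $\theta>0$. Letting $\theta\to0$ in Lemma 4 then gives
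$$\mathbb E\big(\mathcal V_T(\pm f-\varepsilon\tau)_i(t)\big)^+\to0\qquad\text{for all }i\text{ and all }\varepsilon>0.\tag{7}$$

**Theorem 6.** *Suppose that Assumption 4 holds with $b$ finite, and that $M,\underline t,t$ are admissible. Then the net can be coupled with $\xi$ so that $\eta/\sqrt\lambda-\xi$, restricted to $[0,t]$, is negligible.*

The proof closes a loop. Regular firings produce a noise of order $\sqrt\lambda$, and by Proposition 5 such a noise keeps the firings regular.

## 4 The margin of the Gaussian SMDP

In this section $b$ is finite, and constants may depend on it. When $b$ has infinite entries, the objects $\Gamma(b)$, $y^b$ and $\underline\chi(b)$ defined below are those of the reduced net.

**Proposition 7.** *Let $\mathcal C$ be a component and $v=\mathcal V_0^{\mathcal C}(\xi-b)$. There is a real number $\Gamma_{\mathcal C}(b)$ such that, for all $i,j\in\mathcal C$, $0\le s\le t$ and $p<\infty$,*
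$$|\mathbb Ev_i(t)+\Gamma_{\mathcal C}(b)\,t|\le C,\qquad\|v_j(t)-v_i(s)+\Gamma_{\mathcal C}(b)(t-s)\|_p\le C_p\sqrt{1+t-s}.$$
*The function $\Gamma_{\mathcal C}$ is nondecreasing, and $\Gamma_{\mathcal C}(b+\kappa\tau+\partial x)=\Gamma_{\mathcal C}(b)+\kappa$ for all $\kappa\in\mathbb R$ and $x\in\mathbb R^S$.*

We call $\Gamma(b)=\min_{\mathcal C}\Gamma_{\mathcal C}(b)$ the *stochastic margin*. It is the least mean cost that a controller can achieve by staying in a component, when the costs are $b-\xi$ and the path of $\xi$ is known in advance.

**Proposition 8.** *Suppose that $\Gamma(b)>0$.*

1. *The variables $\mathcal V_T(\xi-b)(t)$ are bounded in $L^2$, uniformly in $T\le t$.*
2. *Equation (DP) with forcing $\xi-b$ has a stationary, square-integrable solution $y^b$ on $\mathbb R$. Every solution bounded in $L^2$ is a version of it.*
3. *If $|f(T+s)|\le D(1+s)^{-2}$, with $D$ bounded in $L^2$, and if $t-T\to\infty$, then $\mathcal V_T(\xi-b+f)(t)-y^b(t)\to0$ in $L^1$.*

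A *flow* is a vector $\mu\in\mathbb R_+^A$, orthogonal to the range of $\partial$, with $\mu\cdot\tau=1$. The extreme flows are the normalized invariant measures of the final classes of the policies, other than $\{0\}$. Hence the fluid capacity $\lambda'$ of [ABG22] is the minimum of $\sum_a\mu_am^a/e_i$ over all flows. Let $\chi_{\mathcal C}(b)$ be the minimum of $\mu\cdot b$ over the flows supported by $\mathcal C$, and let $\underline\chi(b)=\min_{\mathcal C}\chi_{\mathcal C}(b)$. Under Assumption 4,
$$\lambda'-\lambda=\underline\chi(b)\sqrt\lambda+o(\sqrt\lambda).$$

**Theorem 9.** *Let $\mathcal C$ be a component.*

1. *We have $\chi_{\mathcal C}(b)+\Gamma_{\mathcal C}(0)\le\Gamma_{\mathcal C}(b)\le\chi_{\mathcal C}(b)$.*
2. *If every state of $\mathcal C$ has a single action in $\mathcal C$, then $\Gamma_{\mathcal C}=\chi_{\mathcal C}$.*
3. *Suppose that $\mathcal C$ supports two flows $\mu,\mu'$ such that $(\mu-\mu')\cdot\int_0^\infty\phi(\omega,s)\,ds$ is not almost surely zero for the marks of some transition. Then $\Gamma_{\mathcal C}(b)<\chi_{\mathcal C}(b)$ for every finite $b$.*

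Thus the fluid margin is exact when the pools do not interlock. It is too optimistic when a bottleneck component contains two resource cycles whose workloads fluctuate differently.

## 5 Transience time of the stochastic net

**Theorem 10.** *Suppose that Assumptions 1–4 hold and that $M,\underline t,t$ are admissible. Write $\Gamma=\Gamma(b)$.*

1. *If $\Gamma>0$ and $M/\sqrt\lambda\to\infty$, then*
$$\mathbb E\,\Big|\,|y(t)|-\big(M-\Gamma\sqrt\lambda\,(t-\underline t)\big)^+\Big|=o(M).$$
2. *If $\Gamma>0$ and $\limsup M/\big(\sqrt\lambda\,(t-\underline t)\big)<\Gamma$, then $y(t)/\sqrt\lambda$ converges to $y^b(0)$ in law, with convergence of first absolute moments.*
3. *If $\Gamma\le0$ and $M=0$, then $|y(t)|/(t\sqrt\lambda)\to-\Gamma$ in $L^1$.*

For $\sqrt\lambda\ll M=O(\lambda)$, the first two items locate the end of the transient phase at
$$\theta^*=\frac{M}{\Gamma\sqrt\lambda}$$
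after the bulk. At time $\underline t+(1-\varepsilon)\theta^*$ the deviation is still equivalent to $\varepsilon M$. At time $\underline t+(1+\varepsilon)\theta^*$ it has the same limit law as if there had been no bulk.

Since $t$ may grow arbitrarily fast, the theorem also decides stability for each fixed large $\lambda$. Take $M=0$. If $\Gamma>0$, then $\sup_{t\ge2\lambda}\mathbb E|y(t)|=O(\sqrt\lambda)$. If $\Gamma<0$, then $\mathbb E|y(t)|$ grows linearly in $t$.

**Example.** Start the medical call center empty, with
$$N_A=(\lambda+\gamma\sqrt\lambda)(t_1+\pi t_2)\ \text{ assistants},\qquad N_P=(\lambda+\gamma\sqrt\lambda)\,\pi(t_2+t_3)\ \text{ physicians},$$
up to rounding. Then $\ell_1=0$, $\ell_3=t_1$ and $b=\gamma(\tau-\partial\ell)$. For $\gamma>0$, the bound of [ABG22] for the continuous net is $2M/(\gamma\sqrt\lambda)+O(1)$.

The only component has the actions $a_1^+,a_3^-,a_3^+$. It supports one flow on $\{a_1^+,a_3^-\}$ and one on $\{a_3^+\}$. The duration $\tau_3$ affects only the second, so Theorem 9(3) gives $\gamma_c:=-\Gamma(0)>0$. By Proposition 7, $\Gamma(b)=\gamma-\gamma_c$.

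Hence, for large $\lambda$, the center is unstable when $0<\gamma<\gamma_c$, although both pools exceed their offered loads. When $\gamma>\gamma_c$, its transience time is equivalent to $M/((\gamma-\gamma_c)\sqrt\lambda)$. This exceeds the continuous bound as long as $\gamma<2\gamma_c$.

## Concluding remarks

Under Assumptions 1–4, the principle "bulk size divided by margin" remains true for the stochastic net, with constant one, provided that the margin is computed in the Gaussian SMDP. We have no closed form for $\Gamma$ in general, although Proposition 7 approximates it within $O(1/t)$ by an expectation in horizon $t$. Our results do not cover priorities, constant positive holding times, or bulks much larger than $\lambda$. They do not decide stability when $\Gamma=0$.

## A Proofs of the results of Section 2

*Well-posedness.* By Assumption 2, the matrix $\big(\sum_{a\in A_i}F^a_j([0,\delta])\big)_{ij}$ has spectral radius less than $1$ for small $\delta$. In a window of length $\delta$, a firing other than an arrival consumes a token that was either present at the start, or produced in the window with holding time at most $\delta$. The firings of the window are therefore dominated by a subcritical branching process with bounded offspring, started from the tokens present and from the arrivals. Hence $Z(t)$ has moments of all orders.

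*Predictability.* Read the marks of each transition from an i.i.d. list. The time of the $k$-th firing of $j$ is determined by the arrivals, the lists of the other transitions, and the first $k-1$ marks of $j$. Thus a sum, over the firings of $j$, of centered functions of the marks is a martingale in $k$, even if these functions depend on the firing times.

*Proof of Proposition 1.* Write $(m^a(t)-m^a)/e_i=-(\partial z(t))^a+\mathcal M^a(t)$, where $\mathcal M^a$ sums the centered terms $(X^a-\mathbb E_jX^a)/e_i$ over the firings. We have $\mathbb E\mathcal M(t)=0$ and $\mathbb E|\mathcal M(t)|^2\le C\,\mathbb E|z(t)|$.

Suppose that $\mathbb E|m(t)|$ is bounded. Since $\ker\partial=\mathbb R\mathbf 1$, we get $\mathbb Ez(t)=\lambda t\mathbf 1+O(1)$, and then $\mathbb E|\partial z(t)|=O(\sqrt t)$. Hence $z(t)/t\to\lambda\mathbf 1$ in $L^1$, and almost surely every transition fires infinitely often.

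Since Assumption 3 fails, there is a vector $\nu$, orthogonal to the range of $\partial$, for which the firings of some transition change $\nu\cdot\mathcal M$ with positive probability. Index $\nu\cdot\mathcal M$ by the successive firings of the net. It is a martingale with increments in a finite set, infinitely many of which are nonzero, so it diverges. On the other hand, $\nu\cdot\mathcal M(t)$ is a linear function of $m(t)-m$. By optional stopping at the last firing in $[0,t]$, the martingale is bounded in $L^1$, so it converges. This is a contradiction. ∎

## B Proofs of the results of Section 3

### B.1 The dynamic programming equation

*Proof of Proposition 2.* Let $W=Z_0\mathbf 1+H-z$, null on negative times. The number of tokens in $a$, divided by $e_i$, is $m^a/e_i+W_i-p^aW$. The number of unavailable tokens, divided by $e_i$, is
$$\frac1{e_i}\sum_{T_k\le t}X^a(\omega_k,t-T_k)=\sum_k\phi^a(\omega_k,t-T_k)+\sum_j\int_{[0,t]}\bar K^a_j(t-u)\,d(z_j-H_j)(u).$$
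We have $z_j-H_j=Z_0-W_j$, and Fubini's theorem gives $\sum_j\int\bar K^a_j(t-u)\,dW_j(u)=p^aW(t)-(K^a*W)(t)$. Therefore the number $Q^a$ of available tokens satisfies
$$Q^a/e_i=m^a/e_i+W_i-K^a*W-\lambda\int_0^t\bar K^a-MJ^a-\eta^a .$$
Substituting $W=y+\lambda\ell\,1_{t\ge0}$ gives $Q^a/e_i=y_i-K^a*y-g^a$. The firing rule says that $\min_{a\in A_i}Q^a=0$. ∎

*Proof of Lemma 3.* As there is no instantaneous circuit, there is a vector $\rho\ge\mathbf 1$ with
$$\rho_i\ge1+\sum_jK^a_j(\{0\})\rho_j\qquad\text{for all }a.\tag{8}$$
For $\alpha$ large, $\sum_j\rho_j\int e^{-\alpha s}K^a_j(ds)\le\rho_i-\frac12$. On any interval $[T,T']$, the right-hand side of (DP) is then a monotone contraction for the norm $\sup_{i,t}e^{-\alpha t}|y_i(t)|/\rho_i$. Existence, uniqueness, comparison, monotonicity and homogeneity follow. Subadditivity holds because $\mathcal V_Tg+\mathcal V_Tg'$ is a supersolution for $g+g'$.

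In (4), $f^a$ is the part of $K^a*y$ that comes from times before $T$. Its bound follows from $(1+s+r)^{-6}\le(1+s)^{-2}(1+r)^{-4}$. ∎

*Proof of Lemma 4.* Let $k^a_j$ be the density of $K^a_j$, and put $G(r)=\int_{\mathbb R}w(|u|)\,|f(r-u)|\,du$. We have $k^a_j*|f|\le CG$, and $G(r-s)\ge G(r)/8$ for $s\in[0,1]$. If some $k^a_j$ is nonzero, then $\int_0^1\bar K^a>0$. So there is $C_1$ such that
$$\sum_j\rho_j(k^a_j*|f|)(r)\le C_1\int_0^\infty\bar K^a(s)G(r-s)\,ds .\tag{9}$$
Put $R(r)=C_1\sup_{r'\le r}\big(\int_{r'}^rG-\theta(r-r')\big)\ge0$. Then $R(r)-R(r-s)\ge C_1(\int_{r-s}^rG-\theta s)$. Integrating against $\sum_jK^a_j(ds)$ gives
$$R(r)-(K^a*R\mathbf 1)(r)\ge C_1\int_0^\infty\bar K^a(s)G(r-s)\,ds-C_1\theta t^a .$$
With (8) and (9), this shows that $|f|\rho+R\mathbf 1$ is a nonnegative supersolution for $f-C_1\theta\tau$. Finally,
$$\int_r^tG\le\int_{\mathbb R}w(|u|)\big(B_\theta(f)+\theta(t-r+|u|)\big)du=B_\theta(f)+\theta(t-r)+\theta,$$
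so $R(t)\le C_1(B_\theta(f)+\theta)$. Taking $\theta=0$ and using subadditivity gives (5). ∎

### B.2 Regularity of the value

**Lemma 11.** *For every $\varepsilon>0$ there is $L$ with the following property. Let $\delta\in\mathbb R^A_+$ satisfy $\min_{a\in A_i}\delta^a=0$ for all $i$, let $|f(s)|\le(1+s)^{-2}$, and let $y=\mathcal V_0(f-\delta)$. Then $|y(s)-y(s')|\le\varepsilon$ whenever $s,s'\ge L$ and $|s-s'|\le1$. The same holds within a component.*

*Proof.* Since $\mathcal V_0(-\delta)=0$, inequality (5) gives $|y|\le C$. The convolution of a bounded function with a fixed integrable density has a fixed modulus of continuity. By induction along the acyclic graph of instantaneous moves, $y$ has a fixed modulus of continuity on $[s,\infty)$, up to an error $C(1+s)^{-2}$.

Suppose that the lemma fails. Translate a sequence of counterexamples and extract a locally uniform limit. We obtain $\delta\in[0,\infty]^A$ and a bounded, uniformly continuous, nonconstant function $y$ on $\mathbb R$ such that
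$$y_0=0,\qquad y_i=\max_{a\in A_i}\{K^a*y-\delta^a\}.$$
By Steinhaus's theorem, for every small enough $\zeta\ne0$, of either sign, the support of each nonzero density $k^a_j$ contains two points $u$ and $u+\zeta$. As $y$ is nonconstant, we may choose such a $\zeta$ with
$$\alpha:=\sup_{i,s}\big(y_i(s)-y_i(s-\zeta)\big)>0 .$$
Replacing $y$ by a limit of its translates, we may assume that the supremum is attained.

Say that $(i,s)$ has *order $n$* if $y_i(s)-y_i(s-n\zeta)=n\alpha$, which means that all $n$ successive increments equal $\alpha$. This forces $i\ne0$. If $a$ is optimal at such a point, then
$$n\alpha\le\sum_j\int\big(y_j(s-u)-y_j(s-u-n\zeta)\big)K^a_j(du).$$
The integrand is continuous and at most $n\alpha$. So $(j,s-u)$ has order $n$ for every $u$ in the support of $K^a_j$. If $t^a=0$, we repeat the argument from some $(j,s)$, which can happen only finitely many times. We thus find $j$ and $u$ such that both $(j,s-u)$ and $(j,s-u-\zeta)$ have order $n$. Then $(j,s-u)$ has order $n+1$. Hence all orders occur, which contradicts the boundedness of $y$. ∎

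*Proof of Proposition 5.* Note that (DP) holds on the whole line. Put $d(t)=\int_0^1|y(t)-y(t-u)|\,du$.

*Step 1.* If $|r-r'|\le\frac12$, averaging the triangle inequality over $[r-1,r]\cap[r'-1,r']$ gives $|y(r)-y(r')|\le2d(r)+2d(r')$. Cut a longer interval into equal pieces of length between $\frac18$ and $\frac14$, and pick in each piece a point where $d$ is at most its mean. This gives, for all $r\le T$,
$$|y(T)-y(r)|\le C\Big(d(T)+d(r)+\int_r^Td\Big),\qquad\text{hence}\qquad D_T(y-y(T))\le Cd^\sharp(T).$$

*Step 2.* Let $\mathcal E$ be the set of vectors $x$ with $x_0=0$ and $x_i=\max_{a\in A_i}p^ax$. Within a component, $\mathcal E=\mathbb R\mathbf 1$, because the states where $x$ is minimal form a closed set. By (DP) and Step 1,
$$\big|y_i(T)-\max_{a\in A_i}p^ay(T)\big|\le C\big(|g(T)|+d^\sharp(T)\big).$$
Let $\sigma$ be a policy attaining these maxima. The polyhedral cone
$$\{x: x_0=0,\ x_i=p^{\sigma(i)}x\ge p^ax\text{ for all }i\text{ and }a\in A_i\}$$
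is contained in $\mathcal E$. By Hoffman's bound [Hof52], the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. There are finitely many policies, so there is $x\in\mathcal E$ with
$$|y(T)-x|+D_T(y-x)\le C\big(|g(T)|+d^\sharp(T)\big).\tag{10}$$

*Step 3.* The function $y-x$ solves (DP) with forcing $g-\partial x$, and $\delta=\partial x$ is as in Lemma 11. Restart at $T$ by (4), remove $g$ by (5), and apply Lemma 11 after rescaling. For $T\le t-L-1$ and $t'\in[t-1,t]$, we obtain
$$|y(t)-y(t')|\le C\Big(|g(t)|+|g(t')|+\int_T^t|g|\Big)+C\varepsilon\big(|g(T)|+d^\sharp(T)\big),$$
where $C$ does not depend on $\varepsilon$ or $L$. Averaging over $T\in[t-L-2,t-L-1]$ gives
$$|y(t)-y(t')|\le C_L\,g^\sharp(t)+C|g(t')|+(\varpi*d)(t),\qquad\varpi=C\varepsilon\,w(\cdot-L-1).\tag{11}$$
Integrating in $t'$ yields $d\le C_Lg^\sharp+\varpi*d$. As $w*w\le Cw$, we have $\varpi^{*n}\le(C\varepsilon)^n(1+n(L+1))^3w$, which is summable in $n$ for $\varepsilon$ small. The function $d$ vanishes on negative times, so iterating gives $d\le Cg^\sharp$, and then $d^\sharp\le Cg^\sharp$. The two claims now follow from (11) and (10). ∎

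### B.3 Proof of Theorem 6

We use the Burkholder–Rosenthal inequality [Pin94]. For martingale differences $d_k$ in a Hilbert space and $p\ge2$,
$$\mathbb E\sup_n\Big\|\sum_{k\le n}d_k\Big\|^p\le C_p\Big(\mathbb E\Big(\sum_k\mathbb E_{k-1}\|d_k\|^2\Big)^{p/2}+\sum_k\mathbb E\|d_k\|^p\Big),$$
where $\mathbb E_{k-1}$ is the conditional expectation given the past. We apply it to each transition separately, as explained in Appendix A.

*Step 1: blocks.* Cut time into blocks $I_n=(s_n,s_n+1]$, with $s_n=s_0+n$, so that $0\in I_0$ and $t=s_{n_*}+1$. Let $\underline n$ be the index of the block containing $\underline t$. For each $n\ge0$ and each $j$, use a fresh list of marks, and take an independent Poisson process $\Pi_{nj}$ of rate $\lambda e_j$ on $(0,1]$. Let $\mathcal F_n$ be generated by the arrivals, lists and auxiliary processes of the blocks before $n$.

Let $\mathfrak m$ be Lebesgue measure plus counting measure on the integers, and let $\mathcal H=L^2((0,\infty),(1+s)^6\mathfrak m;\mathbb R^A)$. For $f_l\in\mathcal H$, the Cauchy–Schwarz inequality gives
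$$\int_{(0,1]}\Big|\sum_{l\le n}f_l(n-l+u)\Big|\,\mathfrak m(du)\le C\sum_{l\le n}w(n-l)\|f_l\|.\tag{12}$$
Write $\eta=\sqrt\lambda\sum_{n\ge0}\eta_n(\cdot-s_n)$, where $\eta_n$ collects the terms of (3) generated in $I_n$. By Assumption 2, the variable $\sup_{u\in(0,1]}\|\phi(\omega,\cdot-u)\|$ has moments of all orders, and
$$\mathbb E_j\|\phi(\omega,\cdot-u)-\phi(\omega,\cdot-u')\|^2\le C|u-u'|\qquad(0<u\le u'\le1).\tag{13}$$
Indeed, the bound on the densities handles the arguments $s\ge u'$, while $\phi$ is bounded and $\mathfrak m([u,u'))=u'-u$.

For $n\ge1$, define $\tilde\eta_n$ like $\eta_n$, with the same lists and the same integral term, but place the marks of $j$ at the points of $\Pi_{nj}$. The $\tilde\eta_n$ are i.i.d. normalized compound Poisson variables. By the central limit theorem for square-integrable variables in a Hilbert space, they converge in law to the Gaussian process whose covariance is (6) with the integral restricted to $(0,1]$. All their moments stay bounded. We can therefore construct i.i.d. pairs $(\tilde\eta_n,\xi_n)$, with $\xi_n$ having this Gaussian law, such that $\mathbb E\|\tilde\eta_n-\xi_n\|^4\to0$. Add independent copies $\xi_n$ for $n\le0$. Then $\xi=\sum_n\xi_n(\cdot-s_n)$ has covariance (6).

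*Step 2: noise and irregularity control each other.* Put
$$\Delta_n=\frac1\lambda\sum_j\int_{(0,1]}\big|Z_j(s_n+u)-Z_j(s_n)-\Pi_{nj}(u)\big|\,\mathfrak m(du).$$
Let $\Xi_n=1+\|\eta_n\|+\lambda^{-1/2}G_n$. Here $G_n$ is the largest absolute increment, within block $n$, of $H$ and of the compensated versions of $\Pi$ and of the $\Pi_{nj}$. The number of firings in $I_n$ is at most $\lambda\Delta_n+\sum_j\Pi_{nj}(1)$. Hence, for $p\geq2$,
$$\mathbb E[\Xi_n\mid\mathcal F_n]\le C_0\big(1+\mathbb E[\Delta_n\mid\mathcal F_n]\big),\qquad\|\Xi_n\|_p\le C_p(1+\|\Delta_n\|_p).\tag{14}$$

Conversely, (1) expresses the increments of $z$ through those of $Z_0$, $H$ and $y$. Since $M=O(\lambda)$, the forcing in Proposition 2 satisfies
$$|g(r)|\le|\eta(r)|+C\sqrt\lambda+C\lambda\big(w(r)+w(r-\underline t)\big).$$
Proposition 5(1) and (12) give
$$\Delta_n\le C\lambda^{-1/2}\sum_{l=0}^nw(n-l)\,\Xi_l+C\alpha_n,\qquad\alpha_n=\frac1{(1+n)^2}+\frac{1_{n\ge\underline n}}{(1+n-\underline n)^2}.\tag{15}$$
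The quantity $\max_{n\le n_*}\|\Xi_n\|_p$ is finite. For large $\lambda$, (14) and (15) therefore imply
$$\|\Xi_n\|_p\le C_p,\qquad\|\Delta_n\|_p\le C_p(\lambda^{-1/2}+\alpha_n).\tag{16}$$

*Step 3: burstiness of sequences.* Put $\mathcal B_\theta(x)=\max_{0\le r\le n_*+1}\sum_{n=r}^{n_*}(x_n-\theta)$. Call a sequence negligible if $\mathbb E\mathcal B_\theta(x)\to0$ for all $\theta>0$. This property is preserved by sums and positive multiples, and it passes to smaller sequences. We use three more facts.

(a) If $x\ge0$, then $\mathcal B_{C\theta}(w*x)\le C(\mathcal B_\theta(x)+\theta)$. Indeed, $\sum_{n=r}^{n_*}(w*x)_n\le\sum_kw(k)\big(\mathcal B_\theta(x)+\theta(n_*-r+1+k)\big)$.

(b) Martingale differences with $\|x_n\|_4\le\sigma$ satisfy $\mathbb E\mathcal B_\theta(x)\le C\sigma^2/\theta$. Indeed, the maximal sum over at most $2^k$ final terms has $L^4$ norm at most $C\sigma2^{k/2}$. Hence
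$$\mathbb E\mathcal B_\theta(x)\le C\sum_{k\ge0}\min\big(\sigma2^{k/2},\ \sigma^4\theta^{-3}2^{-k}\big)\le C\sigma^2/\theta .$$

(c) If $\|x_n\|_2\le C\alpha_n$, then $x$ is negligible. Indeed, with $k=(n_*-\underline n)/2\to\infty$, we have $\mathcal B_\theta(x)\le\sum_{n\ge n_*-k}|x_n|+(\sum_n|x_n|-\theta k)^+$. The first sum tends to $0$ in $L^2$, and the second sum is bounded in $L^2$.

By (14) and (16), $\Xi_n\le C_0(1+\Delta_n)+\zeta_n$, where the $\zeta_n$ are martingale differences bounded in $L^4$. For large $\lambda$, (15) and (a) yield
$$\mathcal B_{2C_0+1}(\Xi)\le C_0\mathcal B_1(\Delta)+\mathcal B_1(\zeta)\le C\lambda^{-1/2}\mathcal B_{2C_0+1}(\Xi)+C+\mathcal B_1(\zeta).$$
So $\mathbb E\mathcal B_{2C_0+1}(\Xi)\le C$ by (b), and $\lambda^{-1/2}\Xi$ is negligible. By (15), (a) and (c), so is $\Delta$.

*Step 4: conclusion.* For $n\geq1$, let $U_n=\|\eta_n-\tilde\eta_n\|$. Pair the $k$-th firing of $j$ in the block with the $k$-th point of $\Pi_{nj}$. The total distance between paired points, plus the number of unpaired points, is at most $\lambda\Delta_n$. By (13), the martingales that make up $\eta_n-\tilde\eta_n$ have predictable quadratic variation at most $C\Delta_n$. Thus
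$$\mathbb E[U_n^2\mid\mathcal F_n]\le C\,\mathbb E[\Delta_n\mid\mathcal F_n],\qquad\mathbb EU_n^8\le C(\mathbb E\Delta_n^4+\lambda^{-3}).$$
Hence $U_n^2\le C\Delta_n+\zeta'_n$, with martingale differences such that $\|\zeta_n'\|_4\le C(\lambda^{-1/2}+\alpha_n)$. The sequence $\zeta'$ is negligible: use (b) on the indices with $\alpha_n\le\lambda^{-1/2}$, and (c) on the others. So $U^2$ is negligible. Since $U_n\le\theta+U_n^2/\theta$ for every $\theta>0$, so is $U$.

The i.i.d. sequence $\|\tilde\eta_n-\xi_n\|$ is negligible by (b). Now apply (12) to $f_l=\eta_l-\xi_l$, with $\eta_l=0$ for $l<0$. The terms with $l\ge1$ are negligible by (a), and those with $l\le0$ by (c). Therefore the sequence
$$x_n=\int_{(0,1]}|\eta/\sqrt\lambda-\xi|(s_n+u)\,\mathfrak m(du)$$
is negligible. Finally, $B_\theta(\eta/\sqrt\lambda-\xi)\le2\mathcal B_{\theta'}(x)+2\theta'$ for every $\theta'\le\theta$, and we let $\theta'\to0$. ∎

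## C Proofs of the results of Section 4

*Proof of Proposition 7.* The function $v-v_i(s)\mathbf 1$ solves the same equation as $v$. By (4), (5) and Proposition 5(2),
$$|v(t)-v_i(s)\mathbf 1-\mathcal V^{\mathcal C}_s(\xi-b)(t)|\le C(1+\xi^\sharp(s))\qquad(0\le s\le t).\tag{17}$$
By stationarity, $\varphi(t)=\mathbb Ev_i(t)$ satisfies $|\varphi(s+s')-\varphi(s)-\varphi(s')|\le C$. It is locally bounded, so it lies within $C$ of the linear function $t\mapsto\lim_k2^{-k}\varphi(2^kt)$. By Proposition 5(2), the slope does not depend on $i$. We call it $-\Gamma_{\mathcal C}(b)$.

Let $f$ have norm one in the Cameron–Martin space of $\xi$. Since the covariance is bounded and integrable, $|f(t)|\le C$ and $\int_0^t|f|\le C\sqrt t$. By (5), $v_j(t)$ is Lipschitz along this space, with constant $C\sqrt{1+t}$. Gaussian concentration [Bog98] bounds the centered $L^p$ norm of such a functional by $C_p$ times its Lipschitz constant. Together with (17), this proves the second estimate.

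Monotonicity follows from Lemma 3. The function $u(r)=(\kappa r\mathbf 1+x)1_{r\ge0}$ satisfies
$$u_i(r)-(K^a*u)(r)=\kappa t^a+(\partial x)^a+O(w(r))\qquad(r\geq0).\tag{18}$$
By (5), $\mathcal V_0^{\mathcal C}(\xi-b-\kappa\tau-\partial x)=v-u+O(1)$, which gives the last identity. ∎

*Proof of Proposition 8.* Fix a proper policy $\sigma$. The linear equation that uses only the actions of $\sigma$ is solved by convolution with a matrix of finite measures, and its solution is a subsolution of (DP). Therefore, for any $b$,
$$\text{the negative part of }\mathcal V_T(\xi-b)(t)\text{ is bounded in }L^2.\tag{19}$$

(1) We may take $T=0$. Call an action *internal* if it belongs to a component. There is a vector $\rho\ge\mathbf 1$ with $\partial\rho\ge0$ on internal actions and $\partial\rho\ge3$ on the others. This follows from Farkas's lemma: a nonnegative vector orthogonal to the range of $\partial$ is an invariant measure on actions, so it is supported by end components.

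Fix $t$. For each component, choose a state $i_{\mathcal C}$ and let $v^{\mathcal C}=\mathcal V_0^{\mathcal C}(\xi-b+\Gamma_{\mathcal C}(b)\tau)$. Put $x_i(r)=v_i^{\mathcal C}(r)-v^{\mathcal C}_{i_{\mathcal C}}(t)$ for $i\in\mathcal C$, and $x_i=0$ outside the components. By Propositions 7 and 5(1), the supremum of $|x|+|\xi-b|$ over $[t-k-1,t-k]$ has $L^8$ norm at most $C\sqrt{1+k}$.

Let $\varepsilon=\Gamma(b)/|\rho|$. Summing over $k$, we find a variable $R\ge\varepsilon(1+|\rho|)|\tau|$, bounded in $L^2$ uniformly in $t$, such that
$$|x(r)|+|\xi(r)-b|\le q(r):=R+\varepsilon(t-r)\qquad\text{for all }r\le t.$$
The function $\bar y=x+q\rho$ is nonnegative. On $[0,t]$, the quantity $\bar y_i-K^a*\bar y-(\xi^a-b^a)$ is at least

- $\Gamma_{\mathcal C}(b)t^a-\varepsilon|\rho|t^a\ge0$, if $a$ belongs to a component $\mathcal C$;
- $-2q-\varepsilon t^a+3q-\varepsilon|\rho|t^a\ge0$, otherwise.

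So $\bar y$ is a supersolution, and $\mathcal V_0(\xi-b)(t)\le(1+|\rho|)R\,\mathbf 1$. With (19), this proves (1).

(2), existence. Let $\underline y$ be the stationary solution of the linear equation of $\sigma$. Let $y^{(T)}$ equal $\underline y$ before $T$ and solve (DP) from $T$ on. By comparison, $y^{(T)}\ge\underline y$, and hence $y^{(T)}$ increases as $T\downarrow-\infty$. It is bounded in $L^2$ by (4), (5) and item (1). By monotone convergence, its limit $y^b$ is a stationary solution. Its paths are locally bounded, again by (4) and (5). By construction, $y^b$ is convex and nonincreasing in $b$.

(3) Such a forcing $f$ is negligible, because $B_\theta(f)\le CD/(1+t-T)+(D-\theta(t-T)/2)^+$. The function $\varphi(u)=\mathcal V_T(\xi-b+uf)_i(t)$ is convex. So, for $\varepsilon\in(0,1)$,
$$|\varphi(1)-\varphi(0)|\le\varepsilon\big(\max\{\varphi(1/\varepsilon),\varphi(-1/\varepsilon)\}-\varphi(0)\big).$$
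With $\kappa=\Gamma(b)/2$, subadditivity gives
$$\varphi(\pm1/\varepsilon)\le\mathcal V_T(\xi-b+\kappa\tau)_i(t)+\mathcal V_T(\pm f/\varepsilon-\kappa\tau)_i(t).$$
By item (1) and (7), $\limsup\mathbb E|\varphi(1)-\varphi(0)|\le C\varepsilon$. Thus $\mathcal V_T(\xi-b+f)(t)-\mathcal V_T(\xi-b)(t)\to0$ in $L^1$. By (4), this applies in particular to $y^b$, and to any other solution bounded in $L^2$. This proves (3) and the uniqueness in (2). ∎

*Proof of Theorem 9.* Let $v=\mathcal V_0^{\mathcal C}(\xi-b)$ and $q^a=v_i-K^a*v-\xi^a+b^a\ge0$. Let $\mu$ be a flow supported by $\mathcal C$. Since $\mu$ is orthogonal to the range of $\partial$, Fubini's theorem gives, for $0\le s\le s'$,
$$\int_s^{s'}\mu\cdot(q+\xi-b)=I_\mu(s')-I_\mu(s),\qquad I_\mu(s)=\sum_{a,j}\mu_a\int_0^\infty\bar K^a_j(r)\,v_j(s-r)\,dr.\tag{20}$$
The weights in $I_\mu$ have total mass $\mu\cdot\tau=1$. By Proposition 5(2), $|I_\mu(s)-v_i(s)|\le C(1+\xi^\sharp(s))$. Taking expectations, we get
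$$\mu\cdot b-\Gamma_{\mathcal C}(b)=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mu\cdot q\ \ge0.\tag{21}$$
This proves the upper bound in (1). It also proves (2), where $q=0$. By linear programming duality, $b\ge\chi_{\mathcal C}(b)\tau+\partial x$ on $\mathcal C$ for some $x$. Proposition 7 then gives the lower bound in (1).

For (3), let $\mu$ attain $\chi_{\mathcal C}(b)$. The hypothesis holds for the pair formed by $\mu$ and one of the two given flows, which we call $\mu'$. Subtracting the two identities (20) gives
$$\int_s^{s+L}\mu\cdot q\ \ge\ \int_s^{s+L}(\mu'-\mu)\cdot(\xi-b)-C\big(1+\xi^\sharp(s)+\xi^\sharp(s+L)\big).$$
The law of the right-hand side does not depend on $s$. By (21), it suffices to show that it is positive with positive probability for some $L$.

Take $s=0$ and $G=\int_0^L(\mu'-\mu)\cdot\xi$. By (6),
$$\frac{\operatorname{Var}G}{L}\to\sum_je_j\,\mathbb E_j\Big((\mu'-\mu)\cdot\int_0^\infty\phi\Big)^2>0 .$$
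Gaussian regression gives $\xi=\xi'+Gf$, where $\xi'$ is independent of $G$ and $f=\operatorname{Cov}(\xi,G)/\operatorname{Var}G$ is uniformly $O(1/L)$. For large $L$, on the event $G>0$, the right-hand side is at least $G/2$ minus a finite variable independent of $G$. As $G$ is unbounded, the claim follows. ∎

## D Proof of Theorem 10

### D.1 The case where $b$ is finite

Put $\hat M=M/\sqrt\lambda$ and $s=t-\underline t$. The forcing $b_\lambda-b$ is negligible. So is $\sqrt\lambda\,\psi$, because $|\psi|\le Cw$ and $t\ge\lambda$. For $\varepsilon>0$, let
$$u^\pm=\mathcal V_0(\xi-b\pm\varepsilon\tau+\hat MJ).$$
Proposition 2, Theorem 6, subadditivity and (7) give
$$u^-(t)-o(1)\le y(t)/\sqrt\lambda\le u^+(t)+o(1),\tag{22}$$
with errors tending to $0$ in $L^1$. Since $J\ge0$, (19) shows that the negative part of $y(t)$ is $O(\sqrt\lambda)$ in $L^1$. We may therefore replace $|y|$ by $\max_iy_i$ in items (1) and (3). In the rest of this subsection, $O(\cdot)$ refers to the $L^2$ norm, with constants depending on $\varepsilon$ and $\kappa$.

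(1) Let $0<\kappa<\Gamma-\varepsilon$ and $R(r)=(\hat M-\kappa(r-\underline t))^+1_{r\ge\underline t}$. We have
$$R(r)-R(r-u)\ge\hat M\,1_{r-u<\underline t\le r}-\kappa u .$$
So $R\mathbf 1$ is a supersolution for $\hat MJ-\kappa\tau$. By subadditivity and Proposition 8(1), uniformly in $r$,
$$u^+(r)\le R(r)\mathbf 1+\mathcal V_0\big(\xi-b+(\varepsilon+\kappa)\tau\big)(r)=R(r)\mathbf 1+O(1).\tag{23}$$

For the lower bound, choose $\mathcal C$ with $\Gamma_{\mathcal C}(b)=\Gamma$. Before $\underline t$, the function $u^-$ is bounded in $L^2$. Restart it at $\underline t$ by (4) and (5), and keep only the actions of $\mathcal C$. Within $\mathcal C$, the forcing $\hat MJ$ adds exactly $\hat M$ to the solution. So Proposition 7 gives, for $i\in\mathcal C$,
$$u_i^-(t)\ge\hat M+\mathcal V^{\mathcal C}_{\underline t}(\xi-b-\varepsilon\tau)_i(t)-O(1)=\hat M-(\Gamma+\varepsilon)s-O(\sqrt s).$$
This bound is needed only when $s\le\hat M/\Gamma$, and then $\sqrt s=o(\hat M)$. Divide by $\hat M$ and let $\lambda\to\infty$. Then let $\varepsilon\to0$ and $\kappa\to\Gamma$.

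(2) Choose $\varepsilon$ and $\kappa$ with $\limsup\hat M/s<\kappa<\Gamma-\varepsilon$, and put $T=\underline t+\hat M/\kappa$. Then $t-T\to\infty$. Since $R(T-r)\le\kappa r$, (23) and (19) give $D_T(u^+)=O(1)$. Moreover, $\hat M|J(T+r)|\le C(1+r)^{-2}$. By (4) and Proposition 8(3),
$$u^+(t)-y^{b-\varepsilon\tau}(t)\to0\quad\text{in }L^1 .$$
Similarly, $u^-(t)\ge\mathcal V_0(\xi-b-\varepsilon\tau)(t)=y^{b+\varepsilon\tau}(t)+o(1)$. By convexity and monotonicity, $y^{b\pm\varepsilon\tau}(0)\to y^b(0)$ in $L^1$ as $\varepsilon\to0$. Hence (22) and stationarity give $\mathbb E|y(t)/\sqrt\lambda-y^b(t)|\to0$.

(3) On a component attaining $\Gamma$, Proposition 7 gives $u_i^-(t)\ge-(\Gamma+\varepsilon)t-O(\sqrt t)$. By (18), comparison and (5), we have $\mathcal V_0\tau(t)\le(t+C)\mathbf 1$. Hence, by Proposition 8(1),
$$u^+(t)\le\mathcal V_0\big(\xi-b+(\Gamma-\varepsilon)\tau\big)(t)+(2\varepsilon-\Gamma)\mathcal V_0\tau(t)\le(2\varepsilon-\Gamma)t\,\mathbf 1+O(1).$$
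We conclude by (22), letting $\varepsilon\to0$.

### D.2 Overstaffed places

A star refers to the reduced net, which has the same $e$, $h$ and $\phi^a$. Let $b^k$ be obtained from $b$ by replacing its infinite entries by an integer $k\geq1$.

**Lemma 12.** *As $k\to\infty$, $\Gamma(b^k)$ increases to $\Gamma(b)$. If $\Gamma(b)>0$, then $y^{b^k}(0)\to y^b(0)$ in $L^1$.*

*Proof.* Each component of the reduced net lies in a component of the full net, so $\Gamma(b^k)\le\Gamma(b)$. Let $\kappa<\Gamma(b)$. The function $u=\mathcal V_0^*(\xi-b+\kappa\tau)$ is bounded in $L^2$. Put
$$f^a=(\xi^a-k+\kappa t^a+K^a*u-u_i)^+$$
on the deleted places, and $f^a=0$ elsewhere. Then $\mathbb E|f(r)|\le C/k$ for all $r\ge0$, and $u=\mathcal V_0(\xi-b^k+\kappa\tau-f)$. By (5), for every component $\mathcal C$ of the full net,
$$\mathbb E\,\mathcal V_0^{\mathcal C}(\xi-b^k+\kappa\tau)_i(r)\le C+Cr/k .$$
Hence $\Gamma(b^k)\ge\kappa-C/k$, which proves the first claim.

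Suppose that $\Gamma(b)>0$. For large $k$, construct the $y^{b^k}$ from one proper policy of the reduced net. They decrease with $k$ and are bounded in $L^2$. By dominated convergence, their limit solves the equation of the reduced net. By Proposition 8(2), it is $y^b$. ∎

Let the $k$-th net be obtained by lowering the marking of each overstaffed place to $\lfloor e_i(\lambda(\tau-\partial\ell)^a+k\sqrt\lambda)\rfloor$. This number is nonnegative by Assumption 4, and at most $m^a$ for large $\lambda$. Section D.1 applies to this net and to the reduced net.

Drive the three nets by the same arrivals and the same lists of marks. Induction on the firings gives $z^k\le z\le z^*$. By predictability, $H-H^k$ and $H^*-H$ are centered. Their second moments at time $t$ are at most $Cd$, where
$$d=\sum_j\mathbb E(z^*_j-z^k_j)(t)=\sum_j\mathbb E(y^k_j-y^*_j)(t).$$
By (1), we obtain
$$y^*(t)-\epsilon\mathbf 1\le y(t)\le y^k(t)+\epsilon\mathbf 1,\qquad\text{with }\ \mathbb E\epsilon\le C\sqrt d .$$

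Fix $k$ large. By Lemma 12, the hypothesis of the item under consideration also holds for $b^k$. By Section D.1, $d$ is $O(M)$ in item (1), $O(\sqrt\lambda)$ in item (2), and $O(t\sqrt\lambda)$ in item (3). In each case $\sqrt d$ is negligible at the relevant scale. Apply Section D.1 to $y^*$ and $y^k$, let $\lambda\to\infty$, and then let $k\to\infty$ using Lemma 12. This proves the three items. ∎
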